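# A short proof of the characterizations of SOC-monotone and SOC-convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an elementary, self-contained proof of the characterizations of SOC-monotone and SOC-convex functions due to Chen, Chen, Pan and Zhang. A real function on an open interval is SOC-monotone (SOC-convex) of order $n\ge3$ exactly when it is 2-matrix monotone (2-matrix convex). It is SOC-monotone (SOC-convex) of order $n\le2$ exactly when it is nondecreasing (convex). This takes a few lines of linear algebra and needs no regularity. We then prove the scalar criteria for $n\ge 3$: the monotonicity criterion for $C^1$ functions by comparing two cross-ratios, and the convexity criterion for $C^2$ functions by means of a supporting rational function. No vector-valued or matrix-valued function is differentiated, and the theorems of Löwner and Kraus are not assumed.

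**Keywords** Second-order cone · SOC-monotonicity · SOC-convexity · Cross-ratio

**Mathematics Subject Classification** 26A48 · 26A51 · 47A63 · 90C25

## 1 Introduction

For $n\ge2$, the second-order cone (SOC) is
$$
\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:\ \|x_2\|\le x_1\},
$$
and $x\preceq y$ means $y-x\in\mathcal K^n$. The *spectral values* of $x$ are $a=x_1-\|x_2\|$ and $b=x_1+\|x_2\|$. If $u$ is a unit vector with $x_2=\|x_2\|u$, then
$$
x=\tfrac12\big(a+b,\ (b-a)u\big). \tag{1}
$$
Let $J$ be an open interval and $f:J\to\mathbb R$. The vectors whose spectral values lie in $J$ form a convex set, on which one defines
$$
f^{\rm soc}(x)=\tfrac12\big(f(a)+f(b),\ (f(b)-f(a))u\big). \tag{2}
$$
For $n=1$, take $\mathcal K^1=[0,\infty)$ and $f^{\rm soc}=f$.

Following Chen [3], we call $f$ *SOC-monotone of order $n$* if
$$
x\preceq y\ \Longrightarrow\ f^{\rm soc}(x)\preceq f^{\rm soc}(y) \tag{3}
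$$
for all $x,y$ in this set, and *SOC-convex of order $n$* if
$$
f^{\rm soc}(\theta x+(1-\theta)y)\preceq\theta f^{\rm soc}(x)+(1-\theta)f^{\rm soc}(y),\qquad 0\le\theta\le1, \tag{4}
$$
for all such $x,y$. When no order is mentioned, all orders are meant. The same conditions for Hermitian $2\times2$ matrices, with the positive semidefinite order, define *2-matrix monotone* and *2-matrix convex* functions.

Chen, Chen, Pan and Zhang [4] found scalar criteria for (3) when $f\in C^1(J)$ and for (4) when $f\in C^2(J)$. Their proof uses first- and second-order expansions of $f^{\rm soc}$, the S-lemma and the Peirce decomposition. They then deduced the equivalence with the matrix notions from the theorems of Löwner [15] and Kraus [14]. Pan, Chiang and Chen [16] extended the equivalence to continuous functions and to cones in Hilbert spaces. Earlier, Korányi [12] had carried Löwner's theory over to formally real Jordan algebras.

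The usual proofs of the matrix criteria differentiate the matrix function and apply the Schur product theorem; see [8] and [11, Sect. 6.6]. Heinävaara [10] avoids this differentiation for monotone functions by using rank-one perturbations, but relies on Kraus's theorem for convex ones. Franco and Merino [7] use Löwner's criterion to compare monotonicity for real, complex and quaternionic matrices. In size two these correspond to $n=3,4,6$.

We prove the characterizations of [4], namely Theorems 3.1 and 4.1 and Corollaries 3.1(a) and 4.1 there, from three observations.

1. Conditions (3) and (4) involve only two vectors, so all orders $n\ge3$ are equivalent. Order 4 is the matrix case (Sect. 2).
2. Once the spectral values are fixed, $x\preceq y$ is an inequality between their cross-ratio and the angle between $x_2$ and $y_2$. A nondecreasing $f$ does not change the angle (Sect. 3).
3. The convexity criterion lets us support $f$ at any two points by a single rational function. Completing a square then gives (4) (Sect. 4).

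Section 5 applies the criteria to a conjecture from [3].

Several ingredients are known. The identification of $\mathbb R^4$ with the Hermitian $2\times2$ matrices is standard in the theory of Jordan algebras [6]. Four-point conditions for 2-matrix monotonicity go back to Löwner [5, 15]. Cross-ratio distortion is a familiar tool in interval dynamics, whose link with matrix monotonicity is studied in [13]. Reciprocals of divided differences occur in [2, 9], and the completed square in Sect. 4 is the usual proof that $AB^{-1}A$ is jointly convex. Our contribution is the short route through these facts, in particular Lemma 4.1, which we have not seen elsewhere.

Throughout, $J$ is an open interval, $e=(1,0,\dots,0)$, and $\mathcal H_2$ is the real space of Hermitian $2\times2$ matrices. In $\mathcal H_2$ the spectral values are the eigenvalues, the unit $e$ is the identity $I$, and $f(H)$ is given by the spectral theorem. Beyond elementary calculus and linear algebra, Sects. 2–4 use only the fact that $H\mapsto\phi(H)$ is continuous when $\phi$ is.

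## 2 Preliminaries

We first remove the dependence on $n$. In this section $f:J\to\mathbb R$ is arbitrary, and we write $f(x)$ for $f^{\rm soc}(x)$.

**Lemma 2.1** *Let each of $V,W$ be either $\mathcal H_2$ or some $\mathbb R^k$ with $k\ge2$. Let $\Phi:V\to W$ be a linear map that preserves both spectral values. Then (3) holds for a pair $x,y$ if and only if it holds for $\Phi x,\Phi y$. The same is true of (4).*

*Proof* An element is $\succeq0$ exactly when its spectral values are nonnegative. Hence $x\preceq y$ if and only if $\Phi x\preceq\Phi y$. Also $\Phi e=e$, because $e$ is the only element with spectral values $1,1$. If $\alpha+\beta t$ agrees with $f(t)$ at the spectral values of $x$, then $f(x)=\alpha e+\beta x$ and $f(\Phi x)=\alpha e+\beta\Phi x$. Thus $f(\Phi x)=\Phi f(x)$, and both assertions follow. □

**Proposition 2.1** *Let $f:J\to\mathbb R$ be any function.*

(a) *For $n\ge3$, $f$ is SOC-monotone (SOC-convex) of order $n$ if and only if it is 2-matrix monotone (2-matrix convex).*

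(b) *For $n\le2$, $f$ is SOC-monotone (SOC-convex) of order $n$ if and only if it is nondecreasing (convex). In particular, this holds when $f$ is 2-matrix monotone (2-matrix convex).*

*Proof* (a) Every linear isometry $U:\mathbb R^2\to\mathbb R^{n-1}$ gives a map $(x_1,x_2)\mapsto(x_1,Ux_2)$ from $\mathbb R^3$ to $\mathbb R^n$ that preserves spectral values. Any two vectors of $\mathbb R^n$ lie in the range of one such map. By Lemma 2.1, each order $n\ge3$ is equivalent to order 3, and hence to order 4. Finally,
$$
\big(x_1,(\xi,\eta,\zeta)\big)\longmapsto\begin{bmatrix}x_1+\xi&\eta-i\zeta\\ \eta+i\zeta&x_1-\xi\end{bmatrix}
$$
is a linear bijection $\mathbb R^4\to\mathcal H_2$, and this matrix has eigenvalues $x_1\pm\sqrt{\xi^2+\eta^2+\zeta^2}$. Apply Lemma 2.1 once more.

(b) The case $n=1$ is the definition. For $n=2$, use the coordinates $x_1-x_2$ and $x_1+x_2$. Then $\mathcal K^2$ is the nonnegative quadrant, and $f^{\rm soc}$ applies $f$ to each coordinate. For the last assertion, consider multiples of $I$. □

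## 3 Characterization of SOC-monotone functions

The following lemma expresses the order through four spectral values and one angle.

**Lemma 3.1** *Let $x=\frac12(a+b,(b-a)u)$ and $y=\frac12(c+d,(d-c)v)$, where $a\le b$, $c\le d$, and $u,v$ are unit vectors. Put $q=\frac12(1+\langle u,v\rangle)$. Then $x\preceq y$ if and only if*
$$
a\le c,\qquad b\le d,\qquad (d-a)(b-c)\le q\,(b-a)(d-c). \tag{5}
$$

*Proof* The relation $x\preceq y$ means $\|y_2-x_2\|\le y_1-x_1$. By the triangle inequality it implies $a\le c$ and $b\le d$. These two inequalities give $y_1-x_1\ge0$, so under them we may square. It remains to note that
$$
(y_1-x_1)^2-\|y_2-x_2\|^2=q\,(b-a)(d-c)-(d-a)(b-c). \qquad\square
$$

**Theorem 3.1** *Let $f\in C^1(J)$.*

(i) *For $n\le2$, $f$ is SOC-monotone of order $n$ if and only if $f'\ge0$ on $J$.*

(ii) *For $n\ge3$, $f$ is SOC-monotone of order $n$ if and only if*
$$
\begin{bmatrix}f'(s)&\dfrac{f(t)-f(s)}{t-s}\\[2mm] \dfrac{f(t)-f(s)}{t-s}&f'(t)\end{bmatrix}\succeq0\qquad\text{for all }s,t\in J, \tag{6}
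$$
*where the quotient is read as $f'(s)$ if $t=s$.*

*Proof* Part (i) follows from Proposition 2.1(b). In (ii), either condition makes $f$ nondecreasing, so we assume this. Then (6) says that
$$
D(s,t):=\frac{f'(s)f'(t)}{(f(t)-f(s))^2}-\frac1{(t-s)^2}\ge0\qquad\text{whenever }f(s)<f(t).
$$
Moreover, by (2), Lemma 3.1 applies to $f^{\rm soc}(x)$ and $f^{\rm soc}(y)$ with the numbers $f(a),f(b),f(c),f(d)$ and *the same* $q$.

For points $a\le c<b\le d$ of $J$ with $f(c)<f(b)$, consider the cross-ratios
$$
\rho=\frac{(b-a)(d-c)}{(d-a)(b-c)},\qquad \rho_f=\frac{(f(b)-f(a))(f(d)-f(c))}{(f(d)-f(a))(f(b)-f(c))}.
$$
For such points, Lemma 3.1 reads
$$
x\preceq y\iff q\rho\ge1,\qquad\quad f^{\rm soc}(x)\preceq f^{\rm soc}(y)\iff q\rho_f\ge1. \tag{7}
$$
Since $D(s,t)=\partial_s\partial_t\log\frac{f(t)-f(s)}{t-s}$, we also have
$$
\log\frac{\rho_f}{\rho}=\int_a^c\!\!\int_b^d D(s,t)\,dt\,ds. \tag{8}
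$$

Assume (6), and let $x\preceq y$. Then $f(a)\le f(c)$ and $f(b)\le f(d)$. If $f(b)\le f(c)$, the last inequality of (5) holds for the images because its left side is nonpositive. Otherwise $c<b$, and (8) gives $\rho_f\ge\rho$, so (7) applies. In both cases $f^{\rm soc}(x)\preceq f^{\rm soc}(y)$.

Conversely, assume (3), and let $f(s)<f(t)$. Take $(a,c,b,d)=(s-\varepsilon,s,t,t+\varepsilon)$ with $\varepsilon>0$ small. Then $\rho\ge1$. Because $n\ge3$, we can choose unit vectors $u,v\in\mathbb R^{n-1}$ with $q=1/\rho$. Now (7) gives $\rho_f\ge\rho$, so the integral in (8) is nonnegative. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ yields $D(s,t)\ge0$. □

With Proposition 2.1(a), this also proves Löwner's criterion in size two.

**Corollary 3.1** *For $f\in C^1(J)$, the following are equivalent: SOC-monotonicity of one order $n\ge3$, SOC-monotonicity of all orders, 2-matrix monotonicity, and (6).*

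## 4 Characterization of SOC-convex functions

Let $f\in C^2(J)$. For $s\in J$, let $T_s(t)=f(s)+f'(s)(t-s)$ be the tangent at $s$, and define $\phi_s$ by
$$
f(t)=T_s(t)+(t-s)^2\phi_s(t),\qquad \phi_s(s)=\tfrac12f''(s). \tag{9}
$$
The function $\phi_s$ is continuous on $J$ and is $C^2$ away from $s$. After renaming the variables, the criterion [4, (40)] is
$$
\tfrac12f''(t)\,\phi_s(t)\ge\phi_t(s)^2\qquad\text{for all }s,t\in J. \tag{10}
$$
For $s=t$ it is an equality.

Fix $s\ne t$, and abbreviate $\tau=t-s$ and $\phi=\phi_s(t)$, with primes denoting derivatives in $t$. By (9),
$$
f'(t)-f'(s)=\tau\big(\phi_s(t)+\phi_t(s)\big).
$$
Differentiating (9) gives $f'(t)-f'(s)=2\tau\phi+\tau^2\phi'$ and $f''(t)=2\phi+4\tau\phi'+\tau^2\phi''$. Therefore
$$
\phi_t(s)=\phi+\tau\phi', \tag{11}
$$
$$
\tfrac12f''(t)\phi_s(t)-\phi_t(s)^2=\tfrac12\tau^2\big(\phi\phi''-2(\phi')^2\big). \tag{12}
$$
Since $(1/\phi)''=\big(2(\phi')^2-\phi\phi''\big)/\phi^3$, for positive $\phi_s$ the criterion says that $1/\phi_s$ is concave on each side of $s$. Its tangent lines give lower bounds for $f$.

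**Lemma 4.1** *Let $f\in C^2(J)$ be convex and not affine, and suppose that (10) holds. For any $a<b$ in $J$, there is an affine function $\ell$, positive on $J$, such that*
$$
g(t):=T_a(t)+\frac{(t-a)^2}{\ell(t)}\le f(t)\qquad(t\in J),
$$
*with equality at $t=a$ and $t=b$.*

*Proof* If $f''(t)=0$ for some $t$, then (10) gives $\phi_t\equiv0$, so $f$ is affine (compare [9, Lemma 1.1]). Hence $f''>0$, every $\phi_s$ is positive, and $1/\phi_s$ is concave on each side of $s$. Put
$$
P=\phi_a(b),\qquad Q=\phi_b(a),\qquad m(t)=\frac{P(t-a)+Q(b-t)}{b-a}.
$$
By (11), $\phi_a'(b)=\phi_b'(a)=(Q-P)/(b-a)=-m'$. So the tangent to $1/\phi_a$ at $b$ is $m/P^2$, and the tangent to $1/\phi_b$ at $a$ is $m/Q^2$. By concavity,
$$
0<\frac1{\phi_a(t)}\le\frac{m(t)}{P^2}\quad(t>a),\qquad\quad 0<\frac1{\phi_b(t)}\le\frac{m(t)}{Q^2}\quad(t<b).
$$
These two ranges cover $J$, so $m>0$ on $J$. By (9),
$$
f(t)\ge T_a(t)+\frac{P^2(t-a)^2}{m(t)}\quad(t>a),\qquad f(t)\ge T_b(t)+\frac{Q^2(t-b)^2}{m(t)}\quad(t<b),
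$$
with equality at $t=b$ and at $t=a$, respectively. The two right sides are the same function, because
$$
\frac{P^2(t-a)^2-Q^2(t-b)^2}{m(t)}=(b-a)\big(P(t-a)+Q(t-b)\big)=T_b(t)-T_a(t).
$$
Here the first equality factors a difference of squares. The second holds because both sides are affine and, by (9), agree at $a$ and $b$. Take $\ell=m/P^2$. □

**Theorem 4.1** *Let $f\in C^2(J)$.*

(i) *For $n\le2$, $f$ is SOC-convex of order $n$ if and only if it is convex.*

(ii) *For $n\ge3$, $f$ is SOC-convex of order $n$ if and only if it is convex and satisfies (10).*

*Proof* Part (i) is Proposition 2.1(b). For (ii), Proposition 2.1(a) allows us to work in $\mathcal H_2$.

*Sufficiency.* We may assume that $f$ is not affine. Let $X,Y\in\mathcal H_2$ have spectra in $J$, and put $Z=\theta X+(1-\theta)Y$ with $0\le\theta\le1$. Choose $a<b$ in $J$ so that the spectrum of $Z$ is contained in $\{a,b\}$. Take $g$ and $\ell$ from Lemma 4.1, so that $g(Z)=f(Z)$. With the fixed Hermitian matrix $W=\ell(Z)^{-1}(Z-aI)$, define the affine map
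$$
\Lambda(H)=T_a(H)+(H-aI)W+W(H-aI)-W\ell(H)W.
$$
If $H\in\mathcal H_2$ has spectrum in $J$, then $\ell(H)$ is positive definite and
$$
g(H)-\Lambda(H)=R^*\ell(H)^{-1}R\succeq0,\qquad\text{where }R=H-aI-\ell(H)W.
$$
Thus $\Lambda(H)\preceq g(H)\preceq f(H)$. At $H=Z$ we have $R=0$, so both inequalities are equalities. Consequently,
$$
f(Z)=\Lambda(Z)=\theta\Lambda(X)+(1-\theta)\Lambda(Y)\preceq\theta f(X)+(1-\theta)f(Y).
$$

*Necessity.* Let $f$ be 2-matrix convex, hence convex. Fix $s\in J$. For $(t,z)\in J\times\mathbb R$, the matrix
$$
H_\varepsilon=\begin{bmatrix}s&\varepsilon z\\ \varepsilon z&t\end{bmatrix}
$$
depends affinely on $(t,z)$ and has spectrum in $J$ for small $\varepsilon>0$. By (9),
$$
f(H_\varepsilon)=T_s(H_\varepsilon)+(H_\varepsilon-sI)\,\phi_s(H_\varepsilon)\,(H_\varepsilon-sI).
$$
The first column of $H_\varepsilon-sI$ is $(0,\varepsilon z)^T$. Taking the $(1,1)$ entry therefore gives
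$$
\frac{f(H_\varepsilon)_{11}-f(s)}{\varepsilon^2}=z^2\,\phi_s(H_\varepsilon)_{22}\ \longrightarrow\ z^2\phi_s(t)\qquad(\varepsilon\to0).
$$
On any given segment in $J\times\mathbb R$, the left side is a convex function of $(t,z)$ once $\varepsilon$ is small. Hence $z^2\phi_s(t)$ is convex on $J\times\mathbb R$. At $(t,1)$ with $t\ne s$, its Hessian has determinant $2\big(\phi\phi''-2(\phi')^2\big)$, which must be nonnegative. By (12), this is (10). □

Convexity of $f$ means that every $\phi_s$ is nonnegative. We therefore obtain the matrix form [4, (41)] of the criterion, and with it Kraus's criterion in size two.

**Corollary 4.1** *For $f\in C^2(J)$, the following are equivalent: SOC-convexity of one order $n\ge3$, SOC-convexity of all orders, 2-matrix convexity, and*
$$
\begin{bmatrix}\frac12f''(t)&\phi_t(s)\\ \phi_t(s)&\phi_s(t)\end{bmatrix}\succeq0\qquad\text{for all }s,t\in J.
$$

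## 5 An application

We finish with the negative answer, stated in [4, Corollary 4.2], to [3, Conjecture 4.2]. Here $f$ is called SOC-concave if $-f$ is SOC-convex. The example uses the classical form $f'=\gamma^{-2}$, with $\gamma$ positive and concave, of a nonconstant 2-matrix monotone function [5, Chap. VII].

**Proposition 5.1** *There is a continuous SOC-monotone function from $[0,\infty)$ to itself that is not SOC-concave of any order $n\ge3$.*

*Proof* On $J=(-\frac14,\infty)$, the function $\gamma(t)=2-\max\{1-t,0\}^2$ is positive, concave and $C^1$. Put $f(t)=\int_0^t\gamma(r)^{-2}\,dr$. Then $f\in C^2(J)$, and $f$ maps $[0,\infty)$ into itself. For $s<t$, concavity gives
$$
0<\frac{f(t)-f(s)}{t-s}\le\int_0^1\frac{d\theta}{\big((1-\theta)\gamma(s)+\theta\gamma(t)\big)^2}=\frac1{\gamma(s)\gamma(t)}=\sqrt{f'(s)f'(t)}.
$$
So $f$ is SOC-monotone by Theorem 3.1. On the other hand, $f''(1)=0$, while $f$ is not affine on $(0,\infty)$. Hence $-f$ violates (10) on that interval, and Theorem 4.1 applies. □

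The function proposed for this purpose in [4] does not serve. It equals $\tan\frac{\pi t}{2(1+t)}$, which is a composition of operator monotone functions. A continuous operator monotone map of $[0,\infty)$ into itself is operator concave [1, Theorem V.2.5], so that function is SOC-concave by Proposition 2.1.

## References

1. Bhatia, R.: Matrix Analysis. Springer, New York (1997)
2. Brown, L.G., Uchiyama, M.: Some results on strongly operator convex functions and operator monotone functions. arXiv:1712.07205 (2017)
3. Chen, J.-S.: The convex and monotone functions associated with second-order cone. Optimization **55**, 363–385 (2006)
4. Chen, J.-S., Chen, X., Pan, S., Zhang, J.: Some characterizations for SOC-monotone and SOC-convex functions. J. Glob. Optim. **45**, 259–279 (2009)
5. Donoghue, W.F.: Monotone Matrix Functions and Analytic Continuation. Springer, Berlin (1974)
6. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, New York (1994)
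7. Franco, J., Merino, A.: Kubo-Ando means of finite order over real division algebras. arXiv:2605.27707 (2026)
8. Hansen, F.: The fast track to Löwner's theorem. arXiv:1112.0098 (2011)
9. Hansen, F., Tomiyama, J.: Differential analysis of matrix convex functions. Linear Algebra Appl. **420**, 102–116 (2007)
10. Heinävaara, O.: Characterizing matrix monotonicity of fixed order on general sets. arXiv:1906.06155 (2019)
11. Horn, R.A., Johnson, C.R.: Topics in Matrix Analysis. Cambridge University Press, Cambridge (1991)
12. Korányi, A.: Monotone functions on formally real Jordan algebras. Math. Ann. **269**, 73–76 (1984)
13. Kozlovski, O., Sands, D.: Higher order Schwarzian derivatives in interval dynamics. arXiv:0812.2646 (2008)
14. Kraus, F.: Über konvexe Matrixfunktionen. Math. Z. **41**, 18–42 (1936)
15. Löwner, K.: Über monotone Matrixfunktionen. Math. Z. **38**, 177–216 (1934)
16. Pan, S., Chiang, Y., Chen, J.-S.: SOC-monotone and SOC-convex functions vs. matrix-monotone and matrix-convex functions. Linear Algebra Appl. **437**, 1264–1284 (2012)
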